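# Convergence of Minima of Integral Functionals in Linear Optimal Control: How Well Can *n* Atoms Do?

Claude

*Autonomous unpublished manuscript*

**Foreword.** The running cost of a controllable, time-invariant linear system in $\mathbb R^d$ with bounded controls is integrated against a probability measure with $n$ atoms, chosen optimally for that cost. For costs that are Lipschitz in the state and continuous in time, the worst-case error in the minimum has exact order $n^{-(d+2)/(2d+2)}$. Bounds are also given for Hölder, smooth and convex costs.

**Keywords:** integral functionals, narrow convergence, optimal control, discretization, lower bounds, discrepancy

To justify the discretization of time in the cost of a linear control problem, Lucchetti and Wets [**8**, section 2] showed that the minimum of $\int g(x(t),t)\,\mu^\nu(dt)$ over the admissible trajectories tends to that of $\int_0^1 g(x(t),t)\,dt$ whenever $g$ is continuous and the $\mu^\nu$ converge narrowly to Lebesgue measure. We ask how far this can be made quantitative. The approximating measure has $n$ atoms, and both the atoms and their weights may depend on the whole problem.

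Later epi-convergence theorems, such as those of Feinberg, Kasyanov and Royset [**3**], have weaker hypotheses but remain qualitative. Probability metrics [**10**] give an error $O(n^{-\beta})$ for a uniform grid if the cost is $\beta$-Hölder along trajectories. Entropy estimates [**7**] give $O(n^{-1/2})$ for random times if the cost is Lipschitz in the state. Exact orders for optimally chosen measures are known in the approximation of zonoids [**1**, **9**, **13**], where the parameter is finite dimensional and the error is uniform. In stochastic control, Javeed and Milz [**5**, proposition 4.3] obtain a lower bound for every finitely supported replacement of a Gaussian noise law, by building many test functions into one terminal cost.

We show that for a controllable, time-invariant system, and costs that are Lipschitz in the state and $\beta$-Hölder in time ($0\le\beta\le1$), the best error that can be guaranteed in the minimum has order
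$$n^{-\frac12-\frac12\max\{\beta,\;1/(d+1)\}}.$$
Thus the Monte Carlo order can be beaten without any modulus of continuity in time, and a Hölder exponent up to $1/(d+1)$ brings no further gain.

The upper bound adapts the thinning method of Matoušek [**9**] and Siegel [**13**]. The main contribution is the lower bound, which does not follow from a bound on the uniform error. If one $n$-atom measure overestimates the minimum and another underestimates it, then by continuity a third gets it exactly right. We therefore construct costs for which *all* $n$-atom measures err on the same side.

## 1. Framework and general estimates.

Let $D$ be the set of solutions on $[0,1]$ of
$$\dot x=A(t)x+B(t)u,\qquad x(0)=x_0\in\mathbb R^d,\qquad |u_i(t)|\le1,\tag{1}$$
where $A$ and $B$ are bounded and measurable. This set is convex, equi-Lipschitz and compact in the uniform norm. For a continuous cost $g:\mathbb R^d\times[0,1]\to\mathbb R$ and a probability measure $Q$ on $[0,1]$, put
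$$Eg(x)=\int_0^1g(x(t),t)\,dt,\qquad E^Qg(x)=\int g(x(t),t)\,Q(dt),$$
$$\Delta(g,Q)=\min_D Eg-\min_D E^Qg.$$
We write $Q(\phi)=\int\phi\,dQ$. The probability measures with at most $n$ atoms form the set $\mathcal P_n$, and $W$ is the Kantorovich distance.

Fix $\alpha>0$ and $0\le\beta\le\min\{\alpha,1\}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the system, $\alpha$ and $\beta$.

**Condition 1.** *Let $k$ be the largest integer smaller than $\alpha$. The cost $g$ is continuous, its $x$-derivatives of orders $0,\dots,k$ are bounded by $1$, and those of order $k$ are $(\alpha-k)$-Hölder in $x$ with constant $1$. Moreover, $|g(x,t)-g(x,t')|\le2|t-t'|^\beta$.*

Call this class $\mathcal G$. The value $\alpha=1$ means Lipschitz continuity in the state, and the last requirement is void if $\beta=0$. We study
$$v_n=\sup_{g\in\mathcal G}\,\inf_{Q\in\mathcal P_n}|\Delta(g,Q)|,\qquad e_n=\sup_{g\in\mathcal G}\,\inf_{Q\in\mathcal P_n}\,\sup_D|E^Qg-Eg|.$$
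Clearly $v_n\le e_n$. The relevant exponents are
$$\theta=\max\Big\{\frac\beta\alpha,\frac1{d+1}\Big\},\qquad \rho=\min\Big\{\alpha,\ \frac12+\Big(\alpha-\frac12\Big)\theta\Big\}.$$
Since $\theta\le1$, the minimum equals its first entry for $\alpha\le\frac12$ and its second for $\alpha\ge\frac12$.

We call $\alpha=\frac12$ and $\alpha=1+\frac d2$ *critical*. Set $\varepsilon_n=n^{-\min\{\rho,1\}}$, with an extra factor $(\log 2n)^{3/2}$ if $\alpha$ is critical.

**Condition 2.** *The matrices $A$ and $B$ are constant, and $[B,AB,\dots,A^{d-1}B]$ has rank $d$.*

This is needed only for the lower bounds. The last condition concerns the parameters of their construction.

**Condition 3.** *For $j\ge1$, the $a_j$ are positive numbers tending to $0$, and the $K_j$ are integers with $1\le K_j\le2^j$ and*
$$\sum_{j\ge1}K_j^{d+1}2^{-jd}\le2^{d+3}.$$

The sum measures the volume that the construction will occupy in the state space.

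Lemmas 4–6 prepare the upper bound. In them $G$ is a standard Gaussian vector in $\mathbb R^m$. The first is a form of Rothvoss's partial coloring theorem [**11**], and we follow his proof.

**Lemma 4.** *There is an absolute constant $\kappa\in(0,1)$ such that the following holds for all large $m$. Let $H\subset\mathbb R^m$ be a subspace of codimension at most $\kappa m$, and let $\|\cdot\|$ be a seminorm with $\mathbb E\|G\|\le r$, where $r>0$. Then some $s\in H\cap[-1,1]^m$ has $\|s\|\le4r$ and more than $\kappa m$ coordinates equal to $\pm1$.*

**Proof.** Choose $\kappa\le1/800$ with $\kappa\log(e/\kappa)<1/200$. Let $U=\{s\in H:\|s\|\le4r\}$. For an index set $I$ with $|I|\le\kappa m$, let $H_I$ consist of the vectors of $H$ that vanish on $I$, and let $\Pi_I$ be the orthogonal projection onto $H_I$.

Jensen's inequality gives $\mathbb E\|\Pi_IG\|\le r$, and $\mathbb E|G-\Pi_IG|^2\le2\kappa m$. By Markov's inequality, $\operatorname{dist}(G,U\cap H_I)\le\sqrt m/10$ with probability at least $1/2$. By Gaussian concentration, this distance exceeds $\sqrt m/5$ with probability at most $e^{-m/200}$. There are at most $(e/\kappa)^{\kappa m}$ sets $I$. Also $\mathbb P(|G_1|\ge2)>1/25$. Hence, for large $m$, some realization satisfies
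$$\operatorname{dist}(G,U\cap H_I)\le\sqrt m/5<\operatorname{dist}(G,[-1,1]^m)\quad\text{whenever }|I|\le\kappa m.$$

Let $s$ be the point of $U\cap[-1,1]^m$ nearest to $G$, and let $I=\{i:|s_i|=1\}$. By convexity, $s$ remains nearest when the constraints $|s_i|\le1$, $i\notin I$, are dropped. The enlarged set contains every vector of $U$ that vanishes on $I$, so the display forces $|I|>\kappa m$. □

Given times $t_1,\dots,t_m$ and weights $w_i$, a bounded family of functions $\Phi=\{\phi_x,\ x\in D\}$ defines the seminorm
$$\|s\|_\Phi=\sup_{x\in D}\Big|\sum_i s_iw_i\phi_x(t_i)\Big|.$$
We call $\mathbb E\|G\|_\Phi$ the *width* of $\Phi$.

**Lemma 5.** *Suppose $0\le w_i\le2/N$ and $\sum w_i\le1$. The width of $\Phi$ is at most $\sup_x\|\phi_x\|_\infty$. If $0<\delta\le1$ and*
$$\|\phi_x\|_\infty\le\lambda\delta,\qquad\|\phi_x-\phi_{x'}\|_\infty\le\lambda\|x-x'\|_\infty\qquad(x,x'\in D),$$
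*then the width is also at most $C\lambda\sqrt{\delta/N}$.*

**Proof.** The first assertion follows from $\mathbb E|G_i|\le1$. For the second, the process $\phi\mapsto\sum G_iw_i\phi(t_i)$ has increments with standard deviation at most $\sqrt{2/N}\,\|\phi-\phi'\|_\infty$. The bounded equi-Lipschitz set $D$ has $\epsilon$-nets of size $e^{C/\epsilon}$ for $\epsilon\le1$ [**6**]. So $\Phi\cup\{0\}$ has $\epsilon$-nets of size $e^{C\lambda/\epsilon}$ for $\epsilon\le\lambda$. Dudley's entropy inequality [**7**] bounds the width by $CN^{-1/2}\int_0^{\lambda\delta}\sqrt{\lambda/\epsilon}\,d\epsilon$. □

**Lemma 6.** *There is a constant $N_0$ such that, if $g\in\mathcal G$ and $Q\in\mathcal P_N$ has exactly $N\ge N_0$ atoms, some probability measure $Q'$ supported on at most $(1-\kappa/4)N$ points satisfies*
$$\sup_D|E^{Q'}g-E^Qg|\le C\varepsilon_N,\qquad W(Q,Q')\le C/N.$$

**Proof.** Let $t_1,\dots,t_m$ be the $m=\lceil N/2\rceil$ lightest atoms. Their weights $w_i$ are at most $2/N$. We seek $Q'=Q+\sum s_iw_i\delta_{t_i}$.

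Divide $[0,1]$ into $\lfloor\kappa m/2\rfloor$ equal intervals, and let $\tau(t)$ be the left endpoint of the one containing $t$. We require
$$\sum_{t_i\in I}s_iw_i=0\quad\text{for each of these intervals }I.\tag{2}$$
For $s\in[-1,1]^m$, this makes $Q'$ a probability measure with $W(Q,Q')\le C/N$.

We shall impose at most $\kappa m/2$ further homogeneous linear equations. We shall also split $\{g(x(\cdot),\cdot),\ x\in D\}$ into families that the equations annihilate and families of total width at most $C\varepsilon_N$. This suffices: apply lemma 4 to the sum of the seminorms of the latter families. After changing $s$ to $-s$ if necessary, at least $\kappa m/2$ coordinates equal $-1$, and those atoms disappear.

Cut off $g$ smoothly outside a cube containing all trajectories, and extend it periodically in $x$. Let $V_\ell$ be the de la Vallée Poussin operator of order $2^\ell$, applied in each state variable. We use the following standard facts [**2**]:

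- $V_\ell$ is convolution with a kernel of $L^1$-norm at most $3^d$;
- $V_\ell g(\cdot,t)$ is a trigonometric polynomial of degree at most $2^{\ell+1}$ in each variable;
- $\|g-V_\ell g\|_\infty\le C2^{-\ell\alpha}$.

Thus $g=\sum_{\ell\ge0}g_\ell$, where $g_0=V_0g$ and $g_\ell=V_\ell g-V_{\ell-1}g$. Each $g_\ell$ is bounded by $C2^{-\ell\alpha}$. By Bernstein's inequality, it is Lipschitz in $x$ with constant $C2^{\ell(1-\alpha)}$. Lemma 5 bounds the width of its family by
$$C2^{-\ell\alpha}\min\{1,\sqrt{2^\ell/N}\}.\tag{3}$$

If $\alpha\le\frac12$, the sum of (3) over all $\ell$ is at most $C\varepsilon_N$, and we are done.

If $\alpha>\frac12$, put $\ell_0=\lceil\theta\log_2N\rceil$. The sum of (3) over $\ell\ge\ell_0$ is at most $CN^{-\rho}$, so only $f=V_{\ell_0}g$ remains.

*Case $\theta=\beta/\alpha$.* Write
$$f(x(t),t)=\big[f(x(t),t)-f(x(t),\tau)\big]+\big[f(x(t),\tau)-f(x(\tau),\tau)\big]+f(x(\tau),\tau),\qquad\tau=\tau(t).$$
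The polynomial $f(\cdot,t)-f(\cdot,\tau)$ is bounded by $CN^{-\beta}\le C2^{-\ell_0\alpha}$. So the first bracket obeys (3) with $\ell=\ell_0$. The second is bounded by $CN^{-\min\{\alpha,1\}}\le C\varepsilon_N$, since the convolution increases Hölder constants by at most $3^d$. The last term is annihilated by (2).

*Case $\theta=1/(d+1)$.* For $0\le\ell\le\ell_0$, set
$$b_\ell=2^{\ell(1+d/2-\alpha)},\qquad\pi_\ell=b_\ell^{2/3}\Big/\sum_{i\le\ell_0}b_i^{2/3},\qquad p_\ell=\lceil c_1\pi_\ell N2^{-\ell d}\rceil.$$
Divide $[0,1]$ into $p_\ell$ equal intervals, with left endpoint map $\tau_\ell$. For each such interval $I$, require the polynomial $\sum_{t_i\in I}s_iw_ig_\ell(\cdot,t_i)$ to vanish identically. The number of equations is at most
$$C\sum_{\ell\le\ell_0}2^{\ell d}p_\ell\le Cc_1N+CN^{d/(d+1)}\le\kappa m/2,$$
provided $c_1$ is small and $N_0$ is large.

These equations annihilate $g_\ell(x(\tau_\ell(t)),t)$. Lemma 5 applies to the remainder $g_\ell(x(t),t)-g_\ell(x(\tau_\ell(t)),t)$ with $\lambda=C2^{\ell(1-\alpha)}$ and $\delta=1/p_\ell$. The remainders therefore have total width at most
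$$\frac CN\sum_{\ell\le\ell_0}b_\ell\pi_\ell^{-1/2}=\frac CN\Big(\sum_{\ell\le\ell_0}b_\ell^{2/3}\Big)^{3/2}.$$
This is $O(N^{-\rho})$, $O(N^{-1}(\log N)^{3/2})$ or $O(N^{-1})$, according as $\alpha$ is below, equal to or above $1+d/2$. □

Lemmas 7–9 prepare the lower bound. For $0<\sigma\le\frac14$, define the hat functions
$$\Lambda_{j,i}(t)=\big(1-|2^j(t-\tfrac12)/\sigma-i|\big)^+,\qquad j\ge0,\quad|i|<2^j.$$
Put $\Lambda=\Lambda_{0,0}$, so that $\int\Lambda\,dt=\sigma$. For $j\ge1$, let
$$h_{j,i}=\Lambda_{j,i+1}-\Lambda_{j,i}\quad(-2^j<i<2^j-1),\qquad T_j(Q)=\sum_i|Q(h_{j,i})|.$$
Any sum $\sum_i\epsilon_ih_{j,i}$ with $|\epsilon_i|\le1$ has Lebesgue integral $0$, is bounded by $2$, and has Lipschitz constant at most $2^{j+2}/\sigma$. From now on, $J=J(n)=\lceil\log_2 4n\rceil$.

**Lemma 7.** *Every $Q\in\mathcal P_n$ satisfies $\sum_{j=1}^JT_j(Q)\ge Q(\Lambda)/4$.*

**Proof.** Consider the Markov chain with $i_0=0$ that moves from $i$ to $2i-1$, $2i$, $2i+1$ with probabilities $\frac14,\frac12,\frac14$. By induction, $|i_j|<2^j$ and $\mathbb P(i_j=i)\le2^{-j}$. The identity
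$$\Lambda_{j,i}=\tfrac12\Lambda_{j+1,2i-1}+\Lambda_{j+1,2i}+\tfrac12\Lambda_{j+1,2i+1}$$
shows that $M_j=2^jQ(\Lambda_{j,i_j})$ is a martingale. Given $i_j=i$, the value $M_j$ is an average of the three possible values of $M_{j+1}$. Hence
$$|M_{j+1}-M_j|\le2^{j+1}\big(|Q(h_{j+1,2i-1})|+|Q(h_{j+1,2i})|\big),$$
and so $\mathbb E|M_{j+1}-M_j|\le2T_{j+1}(Q)$.

At each atom at most two hats of level $J$ are nonzero, so $\mathbb P(M_J\ne0)\le2n2^{-J}\le\frac12$. Consequently,
$$Q(\Lambda)/2\le\mathbb E|M_J-M_0|\le2\sum_{j=1}^JT_j(Q).\qquad\square$$

The next lemma is a known embedding of Euclidean space by random signs, cf. [**12**]. We write $a^-=\max\{-a,0\}$.

**Lemma 8.** *For every $K\ge1$ there is a list $\mathcal E_K$ of $2048K$ vectors in $\{-1,1\}^K$ such that*
$$\frac1{2048K}\sum_{\epsilon\in\mathcal E_K}\langle\epsilon,s\rangle^-\ge\frac1{4\sqrt K}\sum_{i=1}^K|s_i|\qquad(s\in\mathbb R^K).$$

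**Proof.** Draw $m=1024K$ independent uniform sign vectors $\epsilon^k$. Khintchine's inequality gives $\mathbb E|\langle\epsilon^1,s\rangle|\ge|s|/\sqrt3$. Symmetrization and the contraction principle [**7**] give
$$\mathbb E\sup_{|s|=1}\Big(\mathbb E|\langle\epsilon^1,s\rangle|-\frac1m\sum_k|\langle\epsilon^k,s\rangle|\Big)\le2\sqrt{K/m}=\frac1{16}.$$
Thus some realization has $m^{-1}\sum_k|\langle\epsilon^k,s\rangle|\ge|s|/2$ for all $s$. Adjoin the vectors $-\epsilon^k$ and use the Cauchy–Schwarz inequality. □

Under condition 2 we describe a trajectory by its *response*
$$y(t)=e^{-At}x(t)-x_0=\int_0^te^{-As}Bu(s)\,ds.$$
Responses are linear in $u$ and stand still while $u=0$. The admissible ones have a common Lipschitz constant $L>0$.

**Lemma 9.** *Under condition 2 there is $c_0>0$ such that, whenever $R>0$ and $(t_0-R,t_0+R)\subset[0,1]$, some admissible control and its response $y$ both vanish outside this interval, while $|y(t_0)|\ge c_0R$.*

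**Proof.** We use a flat parametrization, cf. [**4**]. Let $b\ne0$ be a column of $B$, and let $\partial=d/dt$. For a smooth scalar function $\phi$, the function $\xi=\operatorname{adj}(\partial I-A)\,b\,\phi$ satisfies
$$\dot\xi-A\xi=b\,\det(\partial I-A)\phi.$$
The adjugate is a polynomial in $\partial$ with leading term $\partial^{d-1}I$.

Fix $\phi_0\in C_c^\infty(-1,1)$ equal to $s^{d-1}/(d-1)!$ near $s=0$, and take $\phi(t)=cR^d\phi_0((t-t_0)/R)$. For small $c$, independent of $R$ and $t_0$, the scalar control $\det(\partial I-A)\phi$ is bounded by $1$. Its response is $e^{-At}\xi$, and $\xi(t_0)=cRb$. □

Such a response will be called an *excursion*. The two general theorems follow.

**Theorem 10. Uniform approximation of the functionals.** *For every system (1), every $g\in\mathcal G$ and every $n$, there is $Q\in\mathcal P_n$ with*
$$\sup_D|E^Qg-Eg|\le C\varepsilon_n,\qquad W(Q,dt)\le C/n.$$
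*In particular $e_n\le C\varepsilon_n$, and these measures converge narrowly to Lebesgue measure.*

**Proof.** We may assume $n\ge N_0$. By uniform continuity, a sufficiently fine Riemann sum satisfies both estimates. Apply lemma 6 to it repeatedly, until at most $n$ atoms remain. The numbers of atoms to which the lemma is applied exceed $n$ and decrease at least geometrically. The errors therefore sum to at most $C\varepsilon_n$ and $C/n$. □

**Theorem 11. A cost whose minimum is underestimated.** *Suppose condition 2 holds. There are $\sigma\in(0,\frac14]$ and $c>0$, depending only on the system, with the following property. For all sequences satisfying condition 3 there is a continuous cost $g$ such that $\min_DEg=0$ and*
$$\Delta(g,Q)\ge c\,Q(\Lambda)\Big(\sum_{j=1}^{J(n)}\frac{\sqrt{K_j}}{a_j}\Big)^{-1}\quad\text{for all }n\text{ and all }Q\in\mathcal P_n.\tag{4}$$
*If moreover*
$$a_j\le\min\{(K_j2^{-j})^\alpha,\ 2^{-j\beta}\}\quad\text{for all }j,\tag{5}$$
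*then $g/C\in\mathcal G$, where $C$ does not depend on the sequences.*

**Proof.** The cost will consist of small *traps* placed near *stations* at which a response can wait. Visiting a trap never lowers the true cost, but it may lower the discretized one.

Fix an integer $P\ge3$ with $c_0P\ge12L$. Let $\sigma\le1/(8P)$ and $r_j=\sigma K_j2^{-j}$. By condition 3, $r_j\le\sigma$ and $r_j\to0$.

*Step 1: windows.* At level $j$, split the indices of the $h_{j,i}$, in increasing order, into blocks $q=0,1,\dots$ of $K_j$ consecutive indices. The last block may be shorter. The functions of block $q$ vanish outside the window
$$[t_{j,q},\,t_{j,q}+3r_j],\qquad t_{j,q}=\tfrac12-\sigma+qr_j.$$
Let $y_{j,q}$ be the excursion given by lemma 9 for $t_0=t_{j,q}$ and $R=Pr_j$. Then
$$|y_{j,q}(t_{j,q})|\ge12Lr_j,\qquad\|y_{j,q}\|_\infty\le PLr_j.$$
The closure of its time interval contains the window and lies in $[\frac14,\frac34]$. Distinct blocks of level $j$ that are congruent modulo $2P$ have disjoint excursion intervals.

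*Step 2: stations.* By controllability, the attainable values of $y(\frac14)$ include a ball $Z$ about the origin. To every level $j$, residue $p$ modulo $2P$ and entry $\epsilon$ of $\mathcal E_{K_j}$, we assign a station $z\in Z$. We require the closed balls of radius $(P+12)Lr_j$ about the stations to be pairwise disjoint.

To see that this is possible, note that the doubled balls have total volume at most
$$C\sum_jK_jr_j^d\le C\sigma^d2^{d+3}.$$
Fix $\sigma$ so small that this is less than the volume of $Z$. Place the stations in order of nonincreasing radius, each outside the doubled balls of its predecessors.

*Step 3: traps.* Choose smooth functions $\psi,\omega:[0,\infty)\to[0,1]$ with
$$\psi=1\text{ on }[0,7],\quad\psi=0\text{ on }[8,\infty),\qquad\omega=1\text{ on }[4,11],\quad\omega=0\text{ outside }(3,12).$$
Consider the station $z$ of $(j,p,\epsilon)$ and a block $q\equiv p$. Let $h=h_{j,q}^\epsilon$ be the sum of the functions of that block, with the successive coordinates of $\epsilon$ as signs. The corresponding trap is
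$$\gamma(y,t)=a_j\big(\psi(\zeta)\,h(t)+\omega(\zeta)\,|h(t)|\big),\qquad\zeta=\frac{|y-z-y_{j,q}(t_{j,q})|}{Lr_j}.$$
It vanishes unless $y$ is in the ball of its station and $t$ is in its window. It also vanishes at $y=z$.

At each point at most one trap is nonzero. Level $j$ has finitely many traps, each bounded by $4a_j$. So the sum $\tilde g$ of all traps converges uniformly and is continuous. Set
$$g(x,t)=\tilde g(e^{-At}x-x_0,t).$$

*Step 4: the true minimum.* Take any admissible response and any trap. During the window, $\zeta$ varies by at most $3$.

- If $\zeta$ takes a value in $[7,8]$, then $\omega(\zeta)=1$ throughout the window, and $\gamma\ge0$ pointwise.
- Otherwise $\psi(\zeta)$ is constant throughout the window. The first term of $\gamma$ then integrates to $0$, and the second is nonnegative.

Thus $Eg\ge0$ on $D$. A response that reaches a station at time $\frac14$ and stays there has cost $0$. Hence $\min_DEg=0$.

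*Step 5: the discretized minimum.* Fix $Q$ and the station $z$ of $(j,p,\epsilon)$. Steer to $z$ by time $\frac14$. Then perform the excursions of exactly those blocks $q\equiv p$ for which $Q(h_{j,q}^\epsilon)<0$. The controls act on disjoint intervals, so their sum is admissible.

After time $\frac14$ this response stays in the ball of $z$. In the window of a selected block, $\zeta\le3$ and the trap equals $a_jh_{j,q}^\epsilon(t)$. In the window of an unselected block $q\equiv p$, the response is at $z$ and the trap vanishes. Therefore
$$\Delta(g,Q)\ge a_j\sum_{q\equiv p}\big(Q(h_{j,q}^\epsilon)\big)^-.$$
Average over $p$ and $\epsilon$, and apply lemma 8 to each block, padding the last one with zeros. This gives
$$\Delta(g,Q)\ge\frac{a_j}{8P\sqrt{K_j}}\,T_j(Q)\quad\text{for every }j.$$
Multiply by $\sqrt{K_j}/a_j$ and sum over $j\le J$. Lemma 7 now yields (4).

*Step 6: regularity.* Assume (5), and let $k$ be as in condition 1. For a trap of level $j$, the $y$-derivatives of order $i\le k+1$ are bounded by $Ca_jr_j^{-i}\le Cr_j^{\alpha-i}$. Those of order $k$ are therefore $(\alpha-k)$-Hölder with constant $C$. In time,
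$$|\gamma(y,t)-\gamma(y,t')|\le Ca_j\min\{1,2^j|t-t'|\}\le C|t-t'|^\beta.$$
The traps do not overlap and $r_j\to0$. So the series of derivatives up to order $k$ converge uniformly, and summation at most doubles the Hölder constants.

Finally, $\tilde g$ has bounded support and $\beta\le\min\{\alpha,1\}$. The substitution $y=e^{-At}x-x_0$ thus preserves these bounds up to a constant. □

From here on, $\sigma$ has the value given by theorem 11.

## 2. Lipschitz and Hölder costs

It remains to choose the sequences in condition 3. The factor $Q(\Lambda)$ in (4) can be removed by adding a function of time to the cost:
$$\Delta(g,Q)\ge\eta\,Q(\Lambda)\quad\Longrightarrow\quad\Delta(g+\eta\Lambda,Q)=\Delta(g,Q)+\eta\sigma-\eta\,Q(\Lambda)\ge\eta\sigma.\tag{6}$$

**Theorem 12. Exact order of convergence.** *Under condition 2, $v_n\ge cn^{-\rho}$. More precisely, for every $n$ there is $g\in\mathcal G$ such that*
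$$\min_DE^Qg\le\min_DEg-cn^{-\rho}\quad\text{for all }Q\in\mathcal P_n.$$
*If in addition $\alpha$ is not critical and $\rho\le1$, then*
$$cn^{-\rho}\le v_n\le e_n\le Cn^{-\rho}.$$

**Proof.** If $\rho=\alpha$, take $K_j=1$ and $a_j=2^{-j\alpha}$. Condition 3 and (5) hold, and the sum in (4) is at most $Cn^\alpha$.

If $\rho<\alpha$, then $\alpha>\frac12$ and $\theta<1$. Keep the preceding choice for $j>J=J(n)$, and for $j\le J$ take
$$K_j=\lceil2^{j-\theta J}\rceil,\qquad a_j=2^{-\alpha\theta J}.$$
Since $\lceil s\rceil^{d+1}\le1+(2s)^{d+1}$ for $s>0$, and $\theta(d+1)\ge1$,
$$\sum_jK_j^{d+1}2^{-jd}\le1+2^{d+1}\sum_{j\le J}2^{j-\theta(d+1)J}\le2^{d+3}.$$
So condition 3 holds. Inequality (5) follows from $K_j2^{-j}\ge2^{-\theta J}$ for $j\le J$, and from $\alpha\theta\ge\beta$. Because $\theta<1$,
$$\sum_{j\le J}\frac{\sqrt{K_j}}{a_j}\le2^{\alpha\theta J}\big(J+C2^{(1-\theta)J/2}\big)\le C2^{\rho J}\le Cn^\rho.$$

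In both cases theorem 11 gives $\Delta(g,Q)\ge cn^{-\rho}Q(\Lambda)$ on $\mathcal P_n$. Apply (6), and divide the cost by a constant to bring it into $\mathcal G$. The upper bound is theorem 10. □

The value $\alpha=1$ is never critical and gives $\rho=(1+\theta)/2\le1$, which is the order stated in the introduction. For example, for the scalar system $\dot x=u$ and $\alpha=1$, the exact order is $n^{-3/4}$ for every $\beta\le\frac12$.

In [**8**] the cost is fixed and the measures vary. Using one cost for all $n$ loses at most a logarithmic factor.

**Theorem 13. One cost for all sequences.** *Under condition 2 there are costs $g\in\mathcal G$ and $\bar g$, the latter merely continuous, with the following property. Whenever measures $\mu^\nu\in\mathcal P_{n_\nu}$ converge narrowly to Lebesgue measure, then for all large $\nu$,*
$$\Delta(g,\mu^\nu)\ge c\,n_\nu^{-\rho}(\log2n_\nu)^{-\alpha},\qquad\Delta(\bar g,\mu^\nu)\ge c\,(\log2n_\nu)^{-2}.$$
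*The logarithm in the first estimate can be omitted if $\rho=\alpha$.*

**Proof.** Since $\mu^\nu(\Lambda)\to\sigma$, it suffices to use (4) with sequences that do not depend on $n$. For $\rho=\alpha$ this was done above. For $\rho<\alpha$, take
$$K_j=\lceil j^{-1}2^{(1-\theta)j}\rceil,\qquad a_j=(j^{-1}2^{-\theta j})^\alpha.$$
The sum in condition 3 is at most $1+2^{d+1}\sum j^{-2}\le2^{d+3}$, and (5) holds. The sum in (4) is at most $CJ^\alpha2^{\rho J}$.

For $\bar g$, take $K_j=1$ and $a_j=1/j$. The sum in (4) is then at most $J^2$. □

In particular, under the hypotheses of [**8**, section 2] alone, no choice of measures can guarantee an algebraic rate.

## 3. Smooth and convex costs

Theorem 10 never gives more than first order. When $\operatorname{rank}B<d$ this cannot be improved, even for the minimum and an analytic cost. The example is a null Lagrangian.

**Theorem 14. A first-order barrier.** *Suppose condition 2 holds.*

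(a) *If $\operatorname{rank}B<d$, there is a real-analytic cost $g$, affine in $x$, with $\Delta(g,Q)\ge c\,Q(\Lambda)/n$ for all $n$ and all $Q\in\mathcal P_n$. Consequently $v_n\ge c/n$, and $v_n$ has exact order $n^{-\min\{\rho,1\}}$ for every noncritical $\alpha$.*

(b) *Whatever the rank of $B$, $e_n\ge c/n$, and $e_n$ has exact order $n^{-\min\{\rho,1\}}$ for every noncritical $\alpha$.*

**Proof.** Given $Q\in\mathcal P_n$ and a small constant $c_2>0$, put
$$\phi=-c_22^{-J}\sum_{j=1}^J\sum_i\operatorname{sign}\big(Q(h_{j,i})\big)\,h_{j,i}.$$
This function is supported in $[\frac14,\frac34]$, has integral $0$, and has Lipschitz constant at most $8c_2/\sigma$. By lemma 7, $Q(\phi)\le-c_2Q(\Lambda)/(32n)$. Write $\xi=x-e^{At}x_0$.

(a) By controllability, the range of $B$ is not invariant under $A$. Choose a vector $p$ and a column $b$ of $B$ with $p^TB=0$ and $p^TAb\ne0$. With $\chi(t)=t(1-t)$, let
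$$g(x,t)=\dot\chi(t)\,p^T\xi+\chi(t)\,p^TA\xi.$$
Along a trajectory this is the derivative of $\chi w$, where $w=p^T\xi$. Hence $Eg=0$ on $D$.

If only the scalar control $u$ belonging to $b$ is used, then $w(0)=\dot w(0)=0$ and
$$\ddot w(t)=p^TAb\,u(t)+\int_0^tp^TA^2e^{A(t-s)}b\,u(s)\,ds.$$
This is a Volterra equation of the second kind. For any prescribed bounded $\ddot w$, it has a solution with $\|u\|_\infty\le C\|\ddot w\|_\infty$.

The function $w(t)=\chi(t)^{-1}\int_0^t\phi$ is supported in $[\frac14,\frac34]$ and satisfies $\|\ddot w\|_\infty\le Cc_2$. For small $c_2$ it is therefore produced by an admissible control. Along that trajectory $g(x(t),t)=\phi(t)$, so $\Delta(g,Q)\ge-Q(\phi)$.

Cutting off $g$ away from the trajectories, applying (6) and rescaling gives $v_n\ge c/n$. Theorems 10 and 12 then give the exact order.

(b) Take a column $b\ne0$ of $B$, and let $g=b^T\xi$. Now $w=b^T\xi$ satisfies $\dot w=|b|^2u+b^TA\xi$, again a Volterra equation for $u$. So $w=\phi$ is attainable when $c_2$ is small. At that trajectory, $Eg-E^Qg\ge c\,Q(\Lambda)/n$. Add $c\Lambda/n$ to the cost as in (6), and conclude as in (a). □

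The cost in (a) is convex in the state. For such costs, first order for the minimum is always attainable, without any modulus of continuity in time. The slower orders of theorem 12 are therefore due to nonconvexity.

**Theorem 15. Convex costs.** *For every system (1) and every continuous cost $g$ that is convex in $x$, there is a constant $C_g$ such that $\inf_{Q\in\mathcal P_n}|\Delta(g,Q)|\le C_g/n$ for all $n$.*

**Proof.** We may assume $n\ge d+2$. The cost is locally Lipschitz in $x$, uniformly in $t$. After mollifying in $x$, with a uniform error at most $1/n$ along trajectories, we may assume that $\nabla_xg$ is continuous and is bounded along trajectories independently of $n$.

Let $x^*$ minimize $Eg$, and put $\gamma(t)=\nabla_xg(x^*(t),t)$. Since $D$ is convex, $\int\gamma\cdot(x-x^*)\,dt\ge0$ for all $x\in D$.

Divide $[0,1]$ into $\lfloor n/(d+2)\rfloor$ equal intervals. On each, Carathéodory's theorem provides a positive measure with at most $d+2$ atoms that integrates $1$, $\gamma$ and $g(x^*(\cdot),\cdot)$ exactly. Let $Q$ be the sum of these measures. Then $E^Qg(x^*)=Eg(x^*)$.

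For $x\in D$, use convexity and then freeze $x-x^*$ on each interval. This gives
$$E^Qg(x)-Eg(x^*)\ge Q\big(\gamma\cdot(x-x^*)\big)\ge\int_0^1\gamma\cdot(x-x^*)\,dt-\frac{C_g}n\ge-\frac{C_g}n.\qquad\square$$

**Remark.** Three gaps remain under condition 2. At the two critical values of $\alpha$, our bounds for $e_n$ differ by a factor $(\log2n)^{3/2}$, and neither $e_n$ nor $v_n$ is determined up to constants. When $\operatorname{rank}B=d$ and $\rho>1$, we have only $cn^{-\rho}\le v_n\le C\varepsilon_n$. Finally, we have not decided whether the logarithm in the first estimate of theorem 13 is needed when $\rho<\alpha$.

## References

[1] J. Bourgain, J. Lindenstrauss & V. Milman, "Approximation of zonoids by zonotopes," *Acta Mathematica* **162** (1989), 73–141.

[2] R.A. DeVore & G.G. Lorentz, *Constructive Approximation*, Springer-Verlag, Berlin, 1993.

[3] E.A. Feinberg, P.O. Kasyanov & J.O. Royset, "Epi-convergence of expectation functions under varying measures and integrands," arXiv:2208.03805, 2022.

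[4] M. Fliess, J. Lévine, P. Martin & P. Rouchon, "Flatness and defect of non-linear systems: introductory theory and examples," *International Journal of Control* **61** (1995), 1327–1361.

[5] A. Javeed & J. Milz, "Sampling error in time-discretized stochastic optimal control," arXiv:2611.31632, 2026.

[6] A.N. Kolmogorov & V.M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Matematicheskikh Nauk* **14** (1959), no. 2, 3–86.

[7] M. Ledoux & M. Talagrand, *Probability in Banach Spaces*, Springer-Verlag, Berlin, 1991.

[8] R. Lucchetti & R.J-B Wets, "Convergence of minima of integral functionals, with applications to optimal control and stochastic optimization," IIASA WP-90-81, December 1990.

[9] J. Matoušek, "Improved upper bounds for approximation by zonotopes," *Acta Mathematica* **177** (1996), 55–73.

[10] S.T. Rachev & W. Römisch, "Quantitative stability in stochastic programming: the method of probability metrics," *Mathematics of Operations Research* **27** (2002), 792–818.

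[11] T. Rothvoss, "Constructive discrepancy minimization for convex sets," arXiv:1404.0339, 2014.

[12] G. Schechtman, "Random embeddings of Euclidean spaces in sequence spaces," *Israel Journal of Mathematics* **40** (1981), 187–192.

[13] J.W. Siegel, "Optimal approximation of zonoids and uniform approximation by shallow neural networks," arXiv:2307.15285, 2023.
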